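# A Coupling Proof of Regret Bounds for Time-Varying Bayesian Optimization with Adaptive Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret of GP-UCB with adaptive resets in time-varying Bayesian optimization (TVBO). Brunzema et al. (2025) bound this regret for every reset rule whose block lengths stay between two thresholds. Their proof compares the algorithm's static posterior with a time-varying posterior and imports perturbation bounds for both the mean and the variance. We give a short, self-contained proof in which no time-varying posterior appears. We couple the stale observations with noisy observations of the current objective, for which the static posterior is exact. The model mismatch then reduces to one application of the Cauchy–Schwarz inequality. The argument keeps the original exploration parameter and constants, allows arbitrary reset times, and yields a smaller drift term.

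## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an unknown function using a Gaussian process (GP) model of it. When the function drifts, old observations become misleading. A simple remedy is to run the static algorithm GP-UCB (Srinivas et al., 2010) and occasionally discard its data. Bogunovic et al. (2016) analyzed periodic resets. Brunzema et al. (2025, Theorem 1) extended the guarantee to resets that occur anywhere in a prescribed window, so that an event trigger can choose them.

The difficulty in both analyses is that the algorithm uses the wrong model. Both derive confidence bounds for a second, time-varying posterior and then transfer them to the static one, which requires comparing the inverses of two kernel matrices.

We keep the model and change the data. At time $t$, we replace each stored observation of an earlier objective $f_i$ by a fictitious observation of $f_t$ at the same location. If the fictitious noise has the same correlation with the actual noise as $f_t$ has with $f_i$, then the static posterior is exact for the fictitious data, even though the locations were chosen from the actual data. The posterior variance is unchanged, and the posterior mean changes by a linear function of the small difference between the two data vectors.

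This paper contributes:

*(i)* a proof of the regret bound for adaptive resets that needs no time-varying posterior, matrix perturbation, discretization grid, or bound on the observations;

*(ii)* a single high-probability event on which the bound holds for all admissible reset times at once;

*(iii)* as a by-product, a drift term of order $\bar N\sqrt\varepsilon$ in place of $\sqrt{\bar N^3\varepsilon}+\bar N^3\varepsilon$, where $\bar N$ is the largest block length and $\varepsilon$ is the rate of change.

## 2 Problem Setting

Let $\mathbb X\subset[0,r]^d$ be convex and compact. At each time $t=1,\dots,T$, an algorithm queries an unknown function $f_t\colon\mathbb X\to\mathbb R$ at one point $x_t$. Its regret is $R_T=\sum_{t=1}^Tr_t$, where $r_t=\max f_t-f_t(x_t)$.

**Assumption 1.** The query returns $y_t=f_t(x_t)+w_t$. The variables $w_t\sim\mathcal N(0,\sigma_{\mathrm n}^2)$ are independent of each other and of the objective.

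**Assumption 2** (Bogunovic et al., 2016). For a kernel $k\le1$, independent functions $g_t\sim\mathcal{GP}(0,k)$, and some $\varepsilon\in[0,1]$, we have $f_1=g_1$ and $f_t=\sqrt{1-\varepsilon}\,f_{t-1}+\sqrt\varepsilon\,g_t$.

Unrolling the recursion shows that $f_t\sim\mathcal{GP}(0,k)$ and that, for $i<t$,

$$\operatorname{Cov}\big(f_i(x),f_t(x')\big)=c_{it}\,k(x,x'),\qquad c_{it}:=(1-\varepsilon)^{(t-i)/2}.\tag{1}$$

**Assumption 3.** A sample $f\sim\mathcal{GP}(0,k)$ is differentiable, and for $L\ge0$ and $j=1,\dots,d$,

$$\mathbb P\Big\{\sup_{\mathbb X}|f|>L\Big\}\le a_0e^{-(L/b_0)^2},\qquad\mathbb P\Big\{\sup_{\mathbb X}|\partial_jf|>L\Big\}\le a_1e^{-(L/b_1)^2}.$$

We use only the second inequality, and only at the thresholds at which Brunzema et al. use it (see Appendix C).

Consider a data set $\mathcal D$ with locations $x_i$, observation vector $\mathbf y$, Gram matrix $\mathbf K$, and $\mathbf k(x)=[k(x_i,x)]_i$. The static GP model has weights, mean, and variance

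$$\boldsymbol\alpha(x)=(\mathbf K+\sigma_{\mathrm n}^2\mathbf I)^{-1}\mathbf k(x),\qquad\mu_{\mathcal D}(x)=\boldsymbol\alpha(x)^\top\mathbf y,\qquad\sigma^2_{\mathcal D}(x)=k(x,x)-\boldsymbol\alpha(x)^\top\mathbf k(x).\tag{2}$$

The maximum information gain $\gamma_N$ is the maximum of $\frac12\ln\det(\mathbf I+\sigma_{\mathrm n}^{-2}\mathbf K)$ over all $N$-tuples of locations.

**Definition 1** (GP-UCB with adaptive resets). Resets divide $\{1,\dots,T\}$ into consecutive blocks with lengths in $[\underline N,\bar N]$, except that the horizon may cut the last block short. The data set $\mathcal D_t$ consists of the observations made in the current block before time $t$. The query $x_t$ maximizes $\mu_{\mathcal D_t}+\sqrt{\beta_t}\,\sigma_{\mathcal D_t}$, with ties resolved by a measurable function of $(t,\mathcal D_t)$.

**Remark 1.** The reset times may depend on anything, including the objective and future noise. Independently randomized tie-breaking is covered by conditioning on its seed. A reset empties the data set, as in the algorithm R-GP-UCB of Bogunovic et al. (2016), which this class generalizes. The ET-GP-UCB pseudocode of Brunzema et al. additionally carries one observation across each reset. Appendix C discusses that variant.

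**Problem Statement.** We seek a direct proof of the bound of Brunzema et al. for every algorithm in Definition 1, with their $\beta_t$, constants, and confidence level.

## 3 Related Work and Background

**Bayesian Optimization.** Srinivas et al. (2010) bound the instantaneous regret by the confidence width at the query, and the sum of squared widths by the information gain. We keep these two steps and include their proofs. We replace their discretization by a volume argument: a copy of a convex domain, shrunk toward the optimum, consists of nearly optimal points. This device comes from the analysis of universal portfolios by Blum and Kalai (1999).

**Time-Varying Bayesian Optimization.** The closest results are Theorem 4.2 of Bogunovic et al. (2016) and Theorem 1 of Brunzema et al. (2025). The published proof of the latter is the only one we know. It passes through six auxiliary lemmas and takes its central mismatch estimate from Lemma D.1 of the former paper. Later analyses concern algorithms that model the time variation explicitly. Bardou and Thiran (2025) treat bounded data sets, and Mandl and Kekkonen (2026) sharpen the rates of the time-varying algorithm TV-GP-UCB.

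**Misspecified and Non-Stationary Bandits.** Bounding the effect of perturbed observations through the weights $\boldsymbol\alpha(x)$ is familiar from misspecified kernel bandits (Bogunovic and Krause, 2021). Union bounds over all time intervals are standard for adaptive restarts (Auer et al., 2019). Our coupling rests on the classical reversibility of Gaussian autoregressions. Liu et al. (2022) use reversibility for a different purpose, namely to compare notions of regret.

## 4 Regret Bounds for Adaptive Resets

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Fix $\delta\in(0,1)$ and integers $1\le\underline N\le\bar N\le T$. Run any algorithm of Definition 1 with*

$$\beta_t=2\ln\frac{2\pi^2t^2}{3\delta}+2d\ln\left(t^2db_1r\sqrt{\ln\frac{2da_1\pi^2t^2}{3\delta}}\right).$$

*With probability at least $1-\delta$,*

$$R_T\le\sqrt{C_1T\beta_T\Big(\frac T{\underline N}+1\Big)\gamma_{\bar N}}+2+2T\Delta,\tag{3}$$

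*where $C_1=8/\ln(1+\sigma_{\mathrm n}^{-2})$ and*

$$\Delta:=\frac{\bar N\sqrt{\beta_T\varepsilon}}{\sigma_{\mathrm n}}\,\min\Big\{\sqrt{3\bar N},\ \tfrac54+\sigma_{\mathrm n}\Big\}.$$

It is understood that $\beta_t$ is real and nonnegative, since otherwise the algorithm is undefined.

Theorem 1 of Brunzema et al. (2025) is the bound (3) with $2\Delta$ replaced by

$$\phi_T(\varepsilon,\bar N)=2\sqrt{\beta_T(3\sigma_{\mathrm n}^{-2}+\sigma_{\mathrm n}^{-4})\bar N^3\varepsilon}+2(\sigma_{\mathrm n}^{-2}+\sigma_{\mathrm n}^{-4})\bar N^3\varepsilon\,(b_0+\sqrt2\sigma_{\mathrm n})\sqrt{\ln\frac{4(a_0+1)\pi^2T^2}{3\delta}}.$$

It follows from (3), because $2\Delta\le2\sqrt{3\beta_T\sigma_{\mathrm n}^{-2}\bar N^3\varepsilon}\le\phi_T(\varepsilon,\bar N)$.

**Sketch of proof.** The usual confidence bounds hold around the posterior mean of the fictitious observations of Section 5. This mean is within $\Delta$ of the algorithm's mean, so the static GP-UCB argument applies at an extra cost of $2\Delta$ per step. Appendix A contains the complete proof. ∎

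The smaller drift term also improves the dependence on the rate of change.

**Corollary 1.** *In the setting of Theorem 1, let $\varepsilon>0$ and $\gamma_N=\tilde{\mathcal O}(N^\xi)$ with $\xi\in[0,1)$, where $\tilde{\mathcal O}$ hides logarithmic factors. If $\underline N$ and $\bar N$ are both $\Theta(\min\{T,\varepsilon^{-1/(3-\xi)}\})$, then with probability at least $1-\delta$,*

$$R_T=\tilde{\mathcal O}\Big(\max\Big\{T^{\frac{1+\xi}2},\ T\varepsilon^{\frac{1-\xi}{2(3-\xi)}}\Big\}\Big).$$

The squared exponential kernel has $\xi=0$ (Srinivas et al., 2010, Theorem 5). For this kernel, the linear term improves from $T\varepsilon^{1/8}$ to $T\varepsilon^{1/6}$. This is the rate that Bogunovic et al. (2016) proved for TV-GP-UCB, which needs the exact value of $\varepsilon$. For that algorithm, Mandl and Kekkonen (2026) have since obtained $T\varepsilon^{1/4}$.

## 5 A Coupling for Adaptive Resets in TVBO

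We first remove the reset rule from the analysis by following every possible restart.

**Definition 2** (Runs). *Run $s$* is GP-UCB started at time $s$ with an empty data set and never reset. It uses the same objectives, noise variables, parameters $\beta_t$, and tie-breaking rule as the algorithm. For $t\ge s$, we write $x_{st}$ for its query at time $t$, and $\boldsymbol\alpha_{st},\mu_{st},\sigma_{st}$ for the model (2) from which that query is chosen.

On a block that begins at time $s$, the algorithm coincides with run $s$.

**Definition 3** (Fictitious observations). Let $(w_i')$ be a copy of $(w_i)$, independent of everything else. For $i<t$, set

$$u_{it}=c_{it}w_i+\sqrt{1-c_{it}^2}\;w_i'.$$

For $s\le t$, the actual and the fictitious observations of run $s$ are

$$y_i=f_i(x_{si})+w_i,\qquad z_i=f_t(x_{si})+u_{it}\qquad(s\le i<t).\tag{4}$$

We write $m_{st}(x)=\boldsymbol\alpha_{st}(x)^\top\mathbf z$ for the posterior mean of the fictitious observations.

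The first lemma says that the static confidence bounds hold around $m_{st}$ with no correction for drift. Both lemmas of this section are proved in Appendix B.

**Lemma 1.** *Fix $s\le t$ and $\beta\ge0$. Let $x$ be a fixed point of $\mathbb X$ or the query $x_{st}$. For either sign,*

$$\mathbb P\Big\{\pm\big(f_t(x)-m_{st}(x)\big)>\sqrt\beta\,\sigma_{st}(x)\Big\}\le\tfrac12e^{-\beta/2}.$$

The second lemma turns a bound at each point into a bound on the maximum. Throughout, Lipschitz constants refer to the $\ell_1$ norm.

**Lemma 2.** *Let $f$ and $U$ be random continuous functions on $\mathbb X$ such that $\mathbb P\{f(x)>U(x)\}\le q$ for every $x$. For $L\ge0$ and $\lambda\in(0,1]$,*

$$\mathbb P\big\{f\text{ is }L\text{-Lipschitz and }\max f>\max U+\lambda Ldr\big\}\le q\lambda^{-d}.$$

## 6 Conclusion and Future Work

Letting the observation noise evolve together with the objective reduces the analysis of GP-UCB with resets to the static one. This gives a short proof of the bound of Brunzema et al., uniformly over reset times and with a smaller drift term. We leave open whether resets can attain the rate $T\varepsilon^{1/4}$, and whether observations can be carried across resets on a continuous domain without enlarging $\beta_t$.

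## Appendix A: Proof of Theorem 1 and Corollary 1

We use the standard tail bound $\mathbb P\{Z>\sqrt\beta\}\le\frac12e^{-\beta/2}$ for a centered Gaussian $Z$ of variance at most one.

### A.1 Proof of Theorem 1

Set

$$p_t=\frac{3\delta}{2\pi^2t^2},\qquad L_t=b_1\sqrt{\ln(da_1/p_t)},\qquad\tau_t=t^2L_tdr,$$

so that $e^{-\beta_t/2}=p_t\tau_t^{-d}$. Both $\tau_t$ and $\beta_t$ increase with $t$.

**Step 1: four events that do not involve the resets.**

**(E1)** *Each $f_t$ is $L_t$-Lipschitz.*

By Assumption 3 and the convexity of $\mathbb X$, a sample of $\mathcal{GP}(0,k)$ fails to be $L_t$-Lipschitz with probability at most $p_t$. Hence (E1) fails with probability at most $\frac{\pi^2}6p_1=\delta/4$.

Call a time $t$ *flat* if $\tau_t\le t^{1/4}$. On (E1), any query at a flat time has $r_t\le L_tdr\le t^{-7/4}$. By convexity of $v\mapsto v^{-7/4}$,

$$\sum_{t\ge1}t^{-7/4}\le1+\int_{3/2}^\infty v^{-7/4}\,dv=1+\tfrac43\big(\tfrac23\big)^{3/4}<2.\tag{5}$$

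If $\tau_T\le1$, all times are flat and the theorem follows. We therefore assume $\tau_T>1$, which gives $e^{-\beta_T/2}\le p_T$ and $\beta_T>1$.

**(E2)** *For all $s\le t\le T$ such that $t$ is not flat and $f_t$ is $L_t$-Lipschitz,*

$$\max f_t\le\max\big(m_{st}+\sqrt{\beta_t}\,\sigma_{st}\big)+t^{-7/4}.$$

By Lemmas 1 and 2 with $\lambda=t^{1/4}/\tau_t$, a given pair fails with probability at most $\frac12p_tt^{-d/4}$. There are $t$ choices of $s$, so the total is at most $\frac12p_1\sum_tt^{-5/4}\le\frac52p_1$.

**(E3)** *For all $s\le t\le T$,*

$$f_t(x_{st})\ge m_{st}(x_{st})-\sqrt{\beta_T}\,\sigma_{st}(x_{st}).$$

By Lemma 1, this fails with probability at most $T^2\cdot\frac12p_T=\frac12p_1$.

**(E4)** *For all $i<t\le T$,*

$$\max|f_i-f_t|+|w_i-u_{it}|\le\big(\tfrac54+\sigma_{\mathrm n}\big)\sqrt{2(t-i)\varepsilon\beta_T}.$$

There is nothing to prove if $\varepsilon=0$ or $T=1$. Otherwise, fix a pair and put $v=2(1-c_{it})$, so that $0<v\le2(1-c_{it}^2)\le2(t-i)\varepsilon$. By (1) and Definition 3,

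$$G=\frac{f_i-f_t}{\sqrt v}\sim\mathcal{GP}(0,k),\qquad W=\frac{w_i-u_{it}}{\sqrt v}\sim\mathcal N(0,\sigma_{\mathrm n}^2).$$

The function $G$ is $L_T$-Lipschitz except with probability $p_T$. Apply Lemma 2 to $G$ and to $-G$, with $U\equiv\sqrt{\beta_T}$ and $\lambda=1/\tau_T$. Outside a further event of probability at most $p_T$, we obtain

$$\max|G|\le\sqrt{\beta_T}+T^{-2}\le\tfrac54\sqrt{\beta_T}.$$

Also, $|W|\le\sigma_{\mathrm n}\sqrt{\beta_T}$ except with probability $p_T$. There are at most $T^2/2$ pairs, so (E4) fails with probability at most $\frac32p_1$.

Since $9<\pi^2$, the four failure probabilities sum to at most $(\frac{\pi^2}6+\frac92)p_1<\frac{2\pi^2}3p_1=\delta$. The rest of the proof is deterministic and takes place on (E1)–(E4).

**Step 2: the two means are close.** Let $0\le\ell=t-s\le\bar N-1$. By (4) and (E4),

$$\|\mathbf y-\mathbf z\|_2\le\big(\tfrac54+\sigma_{\mathrm n}\big)\sqrt{\ell(\ell+1)\varepsilon\beta_T}\le\big(\tfrac54+\sigma_{\mathrm n}\big)\bar N\sqrt{\varepsilon\beta_T}.$$

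By (2), the weights $\boldsymbol\alpha=\boldsymbol\alpha_{st}(x)$ satisfy

$$\sigma_{\mathrm n}^2\|\boldsymbol\alpha\|_2^2\le\boldsymbol\alpha^\top(\mathbf K+\sigma_{\mathrm n}^2\mathbf I)\boldsymbol\alpha=k(x,x)-\sigma_{st}^2(x)\le1,\qquad\sigma_{\mathrm n}^2\|\boldsymbol\alpha\|_2\le\|\mathbf k(x)\|_2\le\sqrt\ell.$$

Thus $\sigma_{\mathrm n}(\frac54+\sigma_{\mathrm n})\|\boldsymbol\alpha\|_2\le\frac54+\min\{\sigma_{\mathrm n},\sqrt\ell\}$. Moreover, $(\frac54+\sqrt\ell)^2\le(\frac{25}{16}+1)(1+\ell)\le3\bar N$. For every $x\in\mathbb X$, we conclude that

$$|\mu_{st}(x)-m_{st}(x)|\le\|\boldsymbol\alpha\|_2\,\|\mathbf y-\mathbf z\|_2\le\Delta.\tag{6}$$

**Step 3: the GP-UCB argument.** Let $t$ be a time that is not flat, and let $s$ be the start of its block, so that $x_t=x_{st}$. By (E2), (6), and the choice of $x_t$,

$$\max f_t\le\mu_{st}(x_t)+\sqrt{\beta_t}\,\sigma_{st}(x_t)+\Delta+t^{-7/4}.$$

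By (E3) and (6), $f_t(x_t)\ge\mu_{st}(x_t)-\sqrt{\beta_T}\,\sigma_{st}(x_t)-\Delta$. Subtracting gives

$$r_t\le2\sqrt{\beta_T}\,\sigma_{\mathcal D_t}(x_t)+2\Delta+t^{-7/4},\tag{7}$$

which holds at flat times as well.

By the Schur complement formula, appending $x_t$ to the locations of $\mathcal D_t$ multiplies $\det(\mathbf I+\sigma_{\mathrm n}^{-2}\mathbf K)$ by $1+\sigma_{\mathrm n}^{-2}\sigma_{\mathcal D_t}^2(x_t)$. Such factors are at least one, so $\gamma_N$ is nondecreasing. By concavity, $v\ln(1+\sigma_{\mathrm n}^{-2})\le\ln(1+\sigma_{\mathrm n}^{-2}v)$ for $v\in[0,1]$. Every block $B$ therefore satisfies

$$\sum_{t\in B}4\sigma_{\mathcal D_t}^2(x_t)\le\frac{C_1}2\sum_{t\in B}\ln\big(1+\sigma_{\mathrm n}^{-2}\sigma_{\mathcal D_t}^2(x_t)\big)\le C_1\gamma_{\bar N}.$$

There are at most $T/\underline N+1$ blocks. Summing (7) and using the Cauchy–Schwarz inequality and (5) proves (3). ∎

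### A.2 Proof of Corollary 1

If $\underline N,\bar N=\Theta(N)$, then (3) gives $R_T=\tilde{\mathcal O}(TN^{-(1-\xi)/2}+TN\sqrt\varepsilon)$. For $N=\min\{T,\varepsilon^{-1/(3-\xi)}\}$, the first term equals the stated maximum, and the second is no larger. ∎

## Appendix B: Proof of Lemma 1 and Lemma 2

**Proof of Lemma 1.** Consider the residuals

$$h_i=f_i-c_{it}f_t,\qquad e_i=w_i-c_{it}u_{it}\qquad(s\le i<t).$$

By (1) and Definition 3, the family $H=(h_i,e_i)_i$ is uncorrelated with $(f_t,(u_{it})_i)$. The two families are jointly Gaussian, hence independent. Conditionally on $H$, therefore, $f_t\sim\mathcal{GP}(0,k)$, and the $u_{it}$ are i.i.d. $\mathcal N(0,\sigma_{\mathrm n}^2)$ and independent of $f_t$. Moreover, (4) gives

$$y_i=c_{it}z_i+h_i(x_{si})+e_i.$$

By induction, once $H$ is fixed, each query $x_{sj}$ with $s\le j\le t$ is a function of $z_s,\dots,z_{j-1}$.

We are thus in a static GP regression problem with objective $f_t$, observations $\mathbf z$, and sequentially chosen locations. Its likelihood is proportional to $\prod_i\exp\big(-(z_i-f_t(x_{si}))^2/(2\sigma_{\mathrm n}^2)\big)$, exactly as for fixed locations. Hence, given $(H,\mathbf z)$, the function $f_t$ is a GP with mean $m_{st}$ and variance $\sigma_{st}^2$. The point $x$ is determined by $(H,\mathbf z)$, so the Gaussian tail bound applies conditionally. Taking expectations completes the proof. ∎

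**Proof of Lemma 2.** Let $\nu$ be the uniform probability measure on $\mathbb X$, taken within its affine hull. By Fubini's theorem, $\mathbb E\,\nu\{f>U\}\le q$.

On the event in question, let $x^*$ maximize $f$. The set $(1-\lambda)x^*+\lambda\mathbb X$ lies in $\mathbb X$ and has $\nu$-measure at least $\lambda^d$. Its points are within distance $\lambda dr$ of $x^*$, so $f>\max U$ on all of it. Hence $\nu\{f>U\}\ge\lambda^d$ on this event, and Markov's inequality gives the claim. ∎

## Appendix C: Discussion of the Scope of Theorem 1

Nothing in this appendix is needed for the proofs above.

**Thresholds in Assumption 3.** We state the assumption for $L\ge0$, following Bogunovic et al. (2016). Brunzema et al. print $L\ge1$, but apply the derivative bound at the same thresholds $L_t$ as we do. The distinction is immaterial if $L_1\ge1$. Otherwise, assuming the bound only for $L\ge1$ does not suffice for their theorem.

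To see this, take $d=T=1$, $\varepsilon=0$, $x_1=0$, and a squared exponential kernel with lengthscale $l$ on $[0,r]$. Fix $r/l$ so large that $R_1>2$ with probability greater than $\delta$. For large $l$, the derivative bound holds for all $L\ge1$ with $b_1=1$ and any $a_1\ge p_1$. The choice $a_1=p_1e^{(p_1/r)^2}$ gives $\beta_1=0$, and the theorem would assert $R_1\le2$ with probability at least $1-\delta$.

**Reset times carry information.** The earlier proofs treat the time-varying posterior of the current block as the conditional law of $f_t$. This is correct for periodic resets, but not for general data-dependent ones. For example, if $\varepsilon=0$ and a reset follows the first step exactly when $y_1>0$, then the objective is no longer centered given that reset. The union bound over $s$ in (E2) and (E3) resolves this issue. The original $\beta_t$ suffices for it because we allow an error of $t^{-7/4}$ in place of the usual $t^{-2}$.

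**Keeping an observation after a reset.** Algorithm 1 of Brunzema et al. starts each new data set with the latest observation, whose location depends on discarded data. Their proof does not address this dependence, and we do not claim (3) for that variant with unchanged $\beta_t$.

Our argument does give the following. Suppose that this variant chooses its queries from a fixed set of $M$ points, by a rule depending on $(t,\mathcal D_t)$, and uses $\beta_t+2\ln M$ in place of $\beta_t$. Let $\eta_t$ be the amount by which $x_t$ misses the maximum of the acquisition function over $\mathbb X$. Then (3) holds with the enlarged $\beta_T$, with $\bar N+1$ in place of $\bar N$ in $\Delta$, and with the additional term $\sum_t\eta_t$.

To prove this, index the runs by their starting time and their first query. The number of events in (E2) and (E3) is multiplied by $M$, and the bound on each failure probability is divided by $M$. Step 2 applies with $\ell\le\bar N$. In Step 3, the inequality (7) gains the term $\eta_t$, and the extra observation can only reduce the posterior variances.
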